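# Model Worlds for Koditschek–Rimon Navigation Exist for Every Workspace in Dimension Three, but in No Higher Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Koditschek and Rimon maps the free space of a robot onto a *model world*. This is a domain in the same Euclidean space on which the potential $\|x-p\|^{2k}/\beta(x)$ yields a navigation function for almost every target $p$ and all large $k$. We prove that a compact connected smooth domain in $\mathbb R^n$ is diffeomorphic to a model world exactly when it can be embedded in the $n$-sphere with a complement built from handles of index at most $n-2$. The model can then be taken to be a spherical room with overlapping spherical obstacles, rounded along their creases, with polynomial $\beta$. In dimension three every such domain has a model, and pairwise overlaps suffice. In each dimension $n\ge4$ there are domains for which every tame homeomorphic copy, obstacle function and target give spurious minima for all large $k$, at least as many as prescribed. For $n\ge5$ it is undecidable whether a polyhedral domain is homeomorphic to a model world.

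## 1 Introduction

A navigation function encodes a motion planning task in a scalar potential. It has a single minimum, at the target, its other critical points are nondegenerate, and it is uniformly maximal on the boundary of the free space. Gradient descent then avoids collisions and reaches the target from almost every start.

Koditschek and Rimon construct such functions in two steps [1, 2]. First, an explicit formula is shown to work on a simple model world once a tuning parameter is large. Second, a change of coordinates carries the formula to the physical workspace. The method therefore needs a model of each topological type. In the plane, discs with disjoint round holes supply all of them. In space, disjoint round obstacles cannot represent even a column.

Lang and Rimon [3] propose 3-D models made of spheres and cylinders that may intersect in pairs. They argue from an example that almost any 3-D workspace is homeomorphic to one of these, and they name larger obstacle catalogs and more degrees of freedom as further goals. This raises a question about the method itself: *which workspaces have a model world, if every catalog of shapes is allowed?* We answer it in every dimension.

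**Related literature.** Filippidis and Kyriakopoulos [4, 5] related the behavior of the formula to the curvature of the obstacles, and treated nonconvex shapes such as tori. Claim 3.1 below is a form of their criterion. Paternain, Koditschek and Ribeiro [6] gave sufficient conditions for convex obstacles and potentials. These works test a given geometry. Loizou [7] constructed harmonic-based navigation functions for 3-D workspaces organized by the genera of their boundary surfaces. Genera do not determine a workspace, because obstacles can be knotted and linked.

Our 3-D result uses the re-embedding theorem of Fox [8]. Our handle condition is familiar from the study of positive mean curvature by Lawson and Michelsohn [9]. Lucas and Saeki [10] studied an analogue of Fox's theorem for products of spheres. Hillman [11] studies 3-manifolds in $S^4$ whose fundamental groups map onto those of their complementary regions, a property that is central below.

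**Scope and contributions.** This paper proves:

- a topological characterization of the workspaces that have a model world, and that overlapping spheres provide a model whenever any catalog does;
- that every 3-D workspace has a model with only pairwise intersections, which establishes the expectation of [3] without exceptions;
- that in every dimension $n\ge4$ some workspaces have no model, and force arbitrarily many spurious minima when the tuning parameter is large;
- that for $n\ge5$ no algorithm decides whether a polyhedral workspace is homeomorphic to a model.

The results concern Euclidean models of the same dimension as the workspace, tuned by taking the parameter large. The coordinate changes are proved to exist; we give no formula or efficient algorithm for them.

Section 2 gives the definitions and main results. Section 3 analyzes overlapping spheres, and Section 4 proves the characterization and the 3-D theorem. Section 5 shows how topology forces spurious minima. Sections 6 and 7 construct the workspaces that have no model. Section 8 concludes.

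## 2 Model Workspaces

Let $n\ge2$ and $S^n=\mathbb R^n\cup\{\infty\}$. A *workspace* is a compact connected smooth $n$-dimensional submanifold $F\subset\mathbb R^n$. Its *obstacles* are the components of $S^n\setminus\operatorname{int}F$, including the one outside the outer wall. Each obstacle has connected boundary, because a closed connected hypersurface separates $S^n$.

The negative results also cover *tame* workspaces: compact connected topological $n$-submanifolds with bicollared boundary. These may have edges and corners.

### 2.1 Navigation Function Construction

An *obstacle function* is a continuous $\beta:F\to[0,\infty)$ that vanishes exactly on $\partial F$. It is *regular* if it is smooth and $\nabla\beta\ne0$ on $\partial F$. For a target $p\in\operatorname{int}F$ and $k\in\mathbb N$, put
$$
\gamma(x)=\|x-p\|^2,\qquad \hat\varphi_k=\frac{\gamma^k}{\beta},\qquad \varphi_k=\frac{\gamma}{(\gamma^k+\beta)^{1/k}}.
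$$
For regular $\beta$, the function $\varphi_k$ has a nondegenerate minimum at $p$, and equals $1$ with nonzero gradient on $\partial F$. Its other critical points are those of $\hat\varphi_k$, with the same type. A *trap* is a local minimum other than $p$. Thus $\varphi_k$ is a navigation function exactly when it is Morse and has no traps.

A *model world* is a workspace with a regular obstacle function such that, for almost every target, $\varphi_k$ is a navigation function for all sufficiently large $k$. The threshold may depend on the target, as in [1, 3]. If $h:W\to F$ is a diffeomorphism onto a model world, then $\varphi_k\circ h$ solves the navigation problem on $W$.

It matters that $\beta$ is fixed before $k$. Otherwise any navigation function $\varphi$ that equals $\gamma$ near $p$ could be hidden in $\beta=\gamma^k(\varphi^{-k}-1)$.

### 2.2 Rounded Sphere Worlds

Consider a spherical room and $m$ spherical obstacles, which may overlap each other and the wall:
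$$
\beta_0=r_0^2-\|x-c_0\|^2,\qquad \beta_i=\|x-c_i\|^2-r_i^2\quad(1\le i\le m),\qquad \hat\beta=\prod_{i=0}^m\beta_i .
$$
Let $\Omega=\{x:\beta_i(x)>0\text{ for all }i\}$. Sphere $i$ is *active* at $x$ if $\beta_i(x)=0$. The arrangement is *valid* if $\Omega$ is nonempty and connected, and at every $x\in\partial\Omega$:

- **(V1)** some vector $v$ has $v\cdot\nabla\beta_i(x)>0$ for all active $i$;
- **(V2)** the centers of the active spheres lie in an affine subspace of dimension $n-2$.

For $n=3$, transverse pairwise intersections satisfy both conditions. A *rounded sphere world* is
$$
F_\epsilon=\{x\in\Omega:\hat\beta(x)\ge\epsilon\},\qquad \beta=\hat\beta-\epsilon,
$$
where the arrangement is valid and $0<\epsilon<\epsilon_0$. The constant $\epsilon_0$ is supplied by Claim 3.2 and depends only on the spheres.

### 2.3 Main Results

**Theorem 1.** *For a workspace $W\subset\mathbb R^n$ the following are equivalent.*

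*(a) $W$ is diffeomorphic to a model world.*

*(b) $W$ has a smooth embedding in $S^n$ for which the closure of the complement has a handle decomposition with all indices at most $n-2$.*

*(c) $W$ is diffeomorphic to a rounded sphere world.*

*Every rounded sphere world is a model world, and for every target it has no traps once $k$ is large.*

**Theorem 2.** *Every workspace in $\mathbb R^2$ or $\mathbb R^3$ is diffeomorphic to a rounded sphere world. In $\mathbb R^3$ it can be chosen so that no three spheres, the wall included, have a common point.*

The planar case is classical.

**Theorem 3.** *For every $n\ge4$ and $q\ge1$ there is a workspace $W\subset\mathbb R^n$ with the following property. For every tame workspace $F\subset\mathbb R^n$ homeomorphic to $W$, every obstacle function on $F$ and every target, $\varphi_k$ has at least $q$ traps for all sufficiently large $k$.*

**Theorem 4.** *Fix $n\ge5$. No algorithm decides whether a compact connected PL $n$-manifold in $\mathbb R^n$, given by simplices with rational vertices, is homeomorphic to a model world.*

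## 3 Excluding Traps Among Overlapping Spheres

### 3.1 Critical Points for Large $k$

Let $\beta$ be regular. Call $x\in\partial F$ a *shadow point* if $\nabla\gamma=s\nabla\beta$ at $x$ for some $s>0$. At such a point the attraction of the target presses the robot straight into an obstacle. It is a critical point of $\gamma|_{\partial F}$, with Hessian
$$
H_x=(D^2\gamma-sD^2\beta)\big|_{T_x\partial F}.
$$

**Claim 3.1.** *If $H_x$ has a negative eigenvalue at every shadow point, then $\varphi_k$ has no traps for large $k$. If also $\gamma|_{\partial F}$ is Morse, then $\varphi_k$ is a navigation function for large $k$.*

*Proof.* At a critical point $x_k\ne p$ we have $\nabla\gamma=s\nabla\beta$ with $s=\gamma/(k\beta)$. Taking norms gives $2k\beta=\sqrt\gamma\,\|\nabla\beta\|$, so $\beta(x_k)=O(1/k)$. Any sequence of such points with $k\to\infty$ therefore has a subsequence converging to a shadow point $x$. At $x_k$,
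$$
\frac{\gamma}{k}\,D^2\log\hat\varphi_k=D^2\gamma-sD^2\beta+(k-1)\frac{\nabla\gamma\nabla\gamma^T}{\gamma}.
$$
The first two terms converge. The last is $4(k-1)$ times the orthogonal projection onto $\nabla\gamma$. The restriction of this form to $\nabla\gamma^\perp$ tends to $H_x$. For large $k$ the form thus has a negative direction, and it is nondegenerate if $H_x$ is. ∎

The function $\gamma|_{\partial F}$ is Morse for almost every $p$ [12, §6].

### 3.2 An Escape Direction at Every Shadow Point

**Claim 3.2.** *For a valid arrangement there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, the set $F_\epsilon$ is a workspace, $\hat\beta-\epsilon$ is regular, and $H_x$ has a negative eigenvalue at every shadow point of every target.*

*Proof.* By (V1), $\|\nabla\log\hat\beta\|\to\infty$ at $\partial\Omega$. So for small $\epsilon$ there are no critical points in $\Omega\cap\{\hat\beta\le\epsilon\}$. Then $F_\epsilon$ is smooth, and it is connected because $\Omega$ deformation retracts onto it.

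Let $x$ be a shadow point, and write $\nabla\gamma=\mu\nabla\log\hat\beta$ at $x$, with $\mu>0$. Put
$$
f_i(y)=\|y-c_i\|^2-r_i^2,\qquad \lambda_i=\mu/f_i(x),\qquad \Lambda=\sum_{i=0}^m\lambda_i .
$$
Then $x-p=\sum\lambda_i(x-c_i)$. Multiply the identity
$$
f_i(p)-f_i(x)=\gamma(x)-2(x-p)\cdot(x-c_i)
$$
by $\lambda_i$ and sum over $i$. This gives
$$
\mu\sum_{i=0}^m\left(\frac{\beta_i(p)}{\beta_i(x)}-1\right)=(\Lambda-2)\,\gamma(x).
$$
The ratios on the left are positive, and their product is $\hat\beta(p)/\epsilon>1$. By the inequality of arithmetic and geometric means, $\Lambda>2$. For every tangent vector $e$ we obtain
$$
H_x(e,e)=(2-2\Lambda)\|e\|^2+\mu\sum_i(e\cdot\nabla\log\beta_i)^2
\le-2\|e\|^2+\mu\sum_i(e\cdot\nabla\log\beta_i)^2. \tag{1}
$$

It remains to choose $e$. Fix $x_0\in\partial\Omega$, with active set $I$ and a unit vector $v$ as in (V1). Suppose $x$ is near $x_0$, and put
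$$
\omega=\sum_{i\in I}v\cdot\nabla\log\beta_i(x).
$$
Each term is positive, and $\omega\to\infty$ as $x\to x_0$. The gradients $\nabla\log\beta_i$ with $i\notin I$ stay bounded. Hence $v\cdot\nabla\log\hat\beta=\omega+O(1)$. Since $\|\nabla\gamma\|\le4r_0$, we get $\mu=O(1/\omega)$, uniformly in $p$.

By (V2) there is a unit vector $e_0$ orthogonal to $x-c_i$ for all $i\in I$. Set
$$
e=e_0-\delta v,\qquad \delta=\frac{e_0\cdot\nabla\log\hat\beta}{v\cdot\nabla\log\hat\beta}=O(1/\omega).
$$
Then $e$ is tangent to $\partial F_\epsilon$, and $e\cdot\nabla\log\beta_i=O(1)$ for every $i$. By (1), $H_x(e,e)\le-2+O(1/\omega)$.

This is negative in a neighborhood of $x_0$ that does not depend on $p$ or $\epsilon$. Such neighborhoods cover the compact set $\partial\Omega$, so they cover $\partial F_\epsilon$ for small $\epsilon$. ∎

Claims 3.1 and 3.2 prove the last sentence of Theorem 1, and hence (c)⇒(a).

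## 4 Topological Characterization of Model Worlds

### 4.1 Replacing Obstacles by Spheres

A *smooth regular neighborhood* of a polyhedron $K$ is a smooth compact domain that is a regular neighborhood of $K$ in some smooth triangulation. Any two are related by an ambient diffeomorphism [13].

**Claim 4.1.** *Let $K\subset\mathbb R^n$ be a nonempty finite linear simplicial complex of dimension at most $n-2$. Then $K$ has a smooth regular neighborhood $N$ such that a Möbius transformation maps $S^n\setminus\operatorname{int}N$ onto a rounded sphere world.*

*Proof.* After subdivision, $K$ is a full subcomplex of a linear triangulation of $\mathbb R^n$. Call an open ball $B(c,r)$ *small* if $c\in K$ and every closed simplex meeting $B(c,4r)$ contains $c$. Cover $K$ by finitely many distinct small balls $B_i=B(c_i,r_i)$.

*The intersections.* Let $x$ be a boundary point of their union, and let $I=\{i:x\in\partial B_i\}$. Choose $j\in I$ with the least radius. Let $\sigma\subset K$ be the simplex whose relative interior contains $c_j$. For $i\in I$ we have $\|c_i-c_j\|\le2r_i$, so smallness gives $c_i\in\sigma$.

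Let $c$ be the orthogonal projection of $x$ onto the affine span of $\sigma$. We have $\|c-c_j\|\le r_j$, and $B(c_j,4r_j)$ meets no proper face of $\sigma$. Hence $c\in\sigma$. Since $x\notin K$,
$$
(x-c)\cdot(x-c_i)=\|x-c\|^2>0\qquad(i\in I). \tag{2}
$$
Also $\sigma$ has codimension at least two. Rotating $x$ about its span gives a circle lying on all the spheres $\partial B_i$, $i\in I$.

*The room.* The ball that reaches farthest in a generic direction contains a point outside all the other closed balls. Invert about this point. That ball becomes the outside of a room, and the others remain balls. Property (2) gives (V1). The common circle remains a circle, and spheres through a circle have their centers on its $(n-2)$-dimensional axis. This gives (V2). Let $N_\epsilon$ be the preimage of $S^n\setminus\operatorname{int}F_\epsilon$ under the inversion.

*The topology.* Let $g$ be affine on each simplex, equal to $0$ at the vertices of $K$ and to $1$ at all other vertices. Call a vector field $y\mapsto y-c$ on an open set *radial* if $c\in K$ lies in every simplex meeting that set. A convex combination $\xi$ of radial fields is tangent to every simplex, and $\dot g=g$ along its flow.

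The field $y-c_i$ is radial on $B_i$. Near a boundary point $x$, the field $y-c$ from (2) is radial, because every simplex meeting $B(c_j,4r_j)$ contains $\sigma$. A partition of unity therefore gives a smooth field $\xi$ near the closed union, with $\dot g=g$, that points strictly out of each active ball at each boundary point.

The derivative of $\log\hat\beta$ along $\xi$ then tends to $+\infty$ at the boundary of the union. So $\xi$ points out of $N_\epsilon$ for small $\epsilon$. Each flow line in $N_\epsilon\setminus K$ crosses $\partial N_\epsilon$ exactly once, and it crosses a small level set $\{g=\eta\}$ exactly once. Sliding along flow lines gives a piecewise smooth nondegenerate isotopy from the regular neighborhood $\{g\le\eta\}$ to $N_\epsilon$. Thus $N_\epsilon$ is a smooth regular neighborhood. Its complement is connected, since $K$ has codimension at least two, so the arrangement is valid. ∎

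*Proof of Theorem 1, (b)⇒(c).* Place $\infty$ in the interior of the embedded $W$, and let $O\subset\mathbb R^n$ be the closure of its complement. Collapsing handles to their cores shows that, in a smooth triangulation, $O$ is a regular neighborhood of a complex $K$ of dimension at most $n-2$. Secant approximation makes the triangulation linear near $K$ [14]. By [13], a diffeomorphism of $S^n$ carries $O$ to the neighborhood of Claim 4.1. ∎

### 4.2 Necessity of the Handle Condition

A *pocket* is a nonempty union of components of $\operatorname{int}F\cap\{\gamma<t\}$, for some $t$, that does not contain $p$.

**Claim 4.2.** *In a tame workspace with any obstacle function, each pocket $D$ contains a trap for all large $k$.*

*Proof.* Consider $\hat\varphi_k^{1/k}=\gamma\beta^{-1/k}$ on $\overline D$, with value $+\infty$ on $\partial F$. On $\partial D$ it is at least $t(\max\beta)^{-1/k}$, which tends to $t$. At a fixed $x\in D$ it tends to $\gamma(x)<t$. For large $k$ its minimum is therefore attained in $D$. ∎

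*Proof of Theorem 1, (a)⇒(b).* Let $F$ be a model world. Choose a target for which $\gamma|_{\partial F}$ is Morse and there are no traps for large $k$. A shadow point of index $0$ would be a strict local minimum of $\gamma$ on $F$, and would create a pocket. So every shadow point has index $j\ge1$.

On $O=S^n\setminus\operatorname{int}F$ consider the smooth function $1/\gamma$. Its only critical point is a nondegenerate minimum at $\infty$, which gives a $0$-handle. By Morse theory with boundary [15], a critical point of its restriction to $\partial O$ contributes a handle exactly when the gradient points into $O$. The handle has the index of that restriction. These points are the shadow points, and their handles have index $n-1-j\le n-2$. ∎

### 4.3 Three-Dimensional Workspaces

*Proof of Theorem 2.* In the plane every obstacle is a disc. In space, Fox's theorem [8] states that every compact connected 3-dimensional submanifold of $S^3$ can be re-embedded so that the closure of its complement is a disjoint union of handlebodies. Thus (b) holds, and $K$ is a graph.

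In Claim 4.1, put disjoint small balls at the vertices. Cover the rest of each edge by a chain of much smaller balls in which only consecutive members meet, counting the two vertex balls as its ends. No three closed balls meet, and inversion preserves this. ∎

The flow lines of $\xi$ also cross the boundary of the union of balls exactly once. So the unrounded free space $\overline\Omega$ is homeomorphic to the workspace, which is the form of the statement proposed in [3].

## 5 Traps Forced by Topology

The next result holds for every target and needs no smoothness.

**Claim 5.1.** *Let $O$ be an obstacle of a tame workspace $F$, and suppose $\pi_1(\partial O)\to\pi_1(O)$ is not onto. Let $U\subset\operatorname{int}F$ be an open collar along $\partial O$. For every target, $U$ contains a pocket.*

*Proof.* Take the connected covering of $O\cup U$ associated with the image of $\pi_1(\partial O)$. It has more than one sheet, and one component of the preimage of $U$ maps homeomorphically onto $U$. Glue $S^n\setminus O$ to the covering along this component. The result is a connected manifold $X$ with a local homeomorphism $X\to S^n$ that is not injective.

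Let $U'$ be the union of the other components over $U$. The preimage of $S^n\setminus O$ is the disjoint union of the open sets $S^n\setminus O$ and $U'$. Moreover, every point of $S^n$ has a small round neighborhood such that each component of its preimage that meets $X\setminus U'$ maps homeomorphically onto it.

Let $t\in(0,\infty]$ be the supremum of the radii for which $B(p,t)$ has a continuous section $s$ with values in $X\setminus U'$ and $s(p)=p$. Sections over a connected set are determined by one value, so $s$ exists on $B(p,t)$. Small round balls meet $B(p,t)$ in connected sets. By the preceding paragraph, $s$ therefore extends continuously to the closure of $B(p,t)$ in $S^n$. A section over a compact set extends, with values in $X$, to a neighborhood of that set.

If $t=\infty$, we obtain a section over $S^n$. Its image is open and closed, so $X\to S^n$ is injective, a contradiction.

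Thus $t<\infty$, and $s$ extends to $B(p,t')$ for some $t'>t$. By maximality, $D=s^{-1}(U')$ is nonempty. It is open and closed in $\operatorname{int}F\cap B(p,t')$, lies in $U$, and omits $p$. ∎

**Knotted tunnels.** A ball with a knotted tunnel is such an obstacle in $\mathbb R^3$, since its boundary group is abelian and its own group is not. No deformation of the surrounding space removes its trap. The coordinate change in Theorem 2 succeeds because it is defined on the free space only.

Call a workspace $W$ with connected boundary *obstructed* if the following holds: whenever a compact topological manifold $O'$ is glued to $W$ along $\partial W$ to give a homotopy sphere, $\pi_1(\partial W)\to\pi_1(O')$ is not onto.

**Claim 5.2.** *If $\mathbb R^n$, $n\ge4$, contains an obstructed workspace $W$, then Theorem 3 holds in dimension $n$.*

*Proof.* The interior connected sum of $q$ copies of $W$ embeds in $S^n\#\cdots\#S^n=S^n$, and hence in $\mathbb R^n$. Any tame copy has $q$ obstacles $O_j$. The sphere $S^n$ is the connected sum of the manifolds $W\cup O_j$, so each of these is a homotopy sphere. Apply Claims 5.1 and 4.2 in $q$ disjoint collars. ∎

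Both constructions below use a theorem of Stallings [16]. A homomorphism that is bijective on $H_1$ and onto on $H_2$ induces isomorphisms on all lower central quotients. In particular, it is injective if its domain is residually nilpotent.

## 6 Workspaces of Dimension Five and Higher

Throughout this section $n\ge5$.

### 6.1 An Obstructed Workspace

**Claim 6.1.** *If $\partial W$ is connected, $\pi_1(\partial W)$ is residually nilpotent, and $\pi_1(W)$ is nontrivial and perfect, then $W$ is obstructed.*

*Proof.* Let $W\cup O'$ be a homotopy sphere. Since $H_1(W)=0$, Mayer–Vietoris shows that $\partial W\to O'$ is bijective on $H_1$ and onto on $H_2$. The same then holds for the fundamental groups, so $\pi_1(\partial W)\to\pi_1(O')$ is injective. If it were also onto, van Kampen's theorem would give $\pi_1(W\cup O')=\pi_1(W)\ne1$. ∎

To find such a manifold inside $\mathbb R^n$, take
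$$
G=\langle a,t\mid tat^{-1}=a^4\rangle=\mathbb Z[1/2]\rtimes\mathbb Z .
$$
Its lower central subgroups after the first are $3^j\mathbb Z[1/2]$, $j\ge1$, so it is residually nilpotent. Define $\iota:G\to G$ by $\iota(a)=a^5$ and $\iota(t)=t$. This is bijective on $H_1(G)=\mathbb Z\oplus\mathbb Z/3$.

Let $V$ be an orientable $n$-manifold with one $0$-handle, two $1$-handles and one $2$-handle realizing this presentation. Then $H_j(V)=0$ for $j\ge2$, and $\pi_1(\partial V)=G$.

**Claim 6.2.** *Let $P$ be finitely presented with $H_1(P)=H_2(P)=0$. Let $\rho:G\to P$ satisfy $\rho(a)^5=\rho(t)^4=1$, and suppose $\rho(a)$ normally generates $P$. Then there is a workspace $W\subset\mathbb R^n$ with $\pi_1(W)=P$ and $\partial W\cong\partial V$, such that $W\cup V$ is a homology sphere.*

*Proof.* Kervaire's construction [17] gives a compact smooth acyclic $(n+1)$-manifold $A$, with handles of index at most three, such that $\pi_1(\partial A)=\pi_1(A)=P$. Let $B=V\times[0,1]$, so that $\pi_1(\partial B)=G$.

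Embed $V$ in $\partial A$ and in $\partial B$, inducing $\rho$ and $\iota$. The handle cores embed by general position. The framing obstruction for the $2$-handle lies in $\mathbb Z/2$. It can be removed by twisting the $1$-handle of $a$, which the relator crosses an odd number of times.

Put
$$
\Delta=A\cup_VB,\qquad W=\partial A\setminus\operatorname{int}V,\qquad O=\partial B\setminus\operatorname{int}V .
$$
Then $\partial\Delta=W\cup O$. The spine of $V$ has codimension at least three, so $\pi_1(W)=P$ and $\pi_1(O)=G$. Both $\Delta$ and $\partial\Delta$ have fundamental group
$$
(P*G)\big/\big\langle\!\big\langle\,\rho(a)=a^5,\ \rho(t)=t\,\big\rangle\!\big\rangle .
$$
In this group $t^4=1$, so $a=t^4at^{-4}=a^{256}$. Also $a^{25}=\rho(a)^5=1$. Since $\gcd(255,25)=5$, we get $\rho(a)=a^5=1$, which kills $P$. Then $t=1$, so $a^3=1$ and $a=1$. The group is trivial.

By Mayer–Vietoris, $\Delta$ is acyclic. The h-cobordism theorem shows that $\Delta$ is a ball, so $W\subset\partial\Delta\cong S^n$. Finally, $W\cup V=\partial A$ is a homology sphere. ∎

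*Proof of Theorem 3 for $n\ge5$.* Take $P=SL(2,5)$, which has $H_1=H_2=0$, and
$$
\rho(a)=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \rho(t)=\begin{pmatrix}2&0\\0&3\end{pmatrix}.
$$
These matrices satisfy the relation of $G$ and have orders $5$ and $4$. Every noncentral element normally generates $P$. Apply Claims 6.2, 6.1 and 5.2. ∎

### 6.2 Undecidability

*Proof of Theorem 4.* We use the Adian–Rabin construction in the following form [18, Lemma 3.6]. From a finitely presented group and a word $\kappa$, one can compute a finitely presented group $L$ and a homomorphism into $L$. The image of $\kappa$ normally generates $L$, and the homomorphism is injective if $\kappa\ne1$.

Fix a finitely presented group $U$ with unsolvable word problem. Given a word $w$ in $U$, apply the construction to $U*SL(2,5)$ and $\kappa=[w,\rho(a)]$. Then $L$ is perfect, is normally generated by $\rho(a)$, and is trivial exactly when $w=1$.

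As in Novikov's work on sphere recognition, pass to the universal central extension $P_w$ of $L$. It has $H_1=H_2=0$ and a computable finite presentation [19]. The map from $SL(2,5)$ lifts to $P_w$. The lift of $\rho(a)$ normally generates $P_w$, because the quotient is both abelian and perfect. So Claim 6.2 applies.

Search for a rational polyhedron $W_w\subset\mathbb R^n$ with certificates that:

- it is a connected PL $n$-manifold;
- $\pi_1(W_w)\cong P_w$;
- some PL homeomorphism $\partial W_w\to\partial V$ makes $W_w\cup V$ a homology sphere.

Each property has a finite checkable certificate, and the search halts by Claim 6.2.

If $w\ne1$, the proof of Claim 6.1 applies to $W_w$. By Claims 5.1 and 4.2, it is not homeomorphic to a model world. If $w=1$, then $W_w\cup V$ is a PL homotopy sphere, hence a PL sphere. In it, $V$ is a regular neighborhood of a 2-complex. By Claim 4.1, $W_w$ is homeomorphic to a model world. An algorithm would therefore solve the word problem of $U$. ∎

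## 7 Workspaces of Dimension Four

General position no longer embeds the handles used above. We instead construct a 3-manifold with relations that no handlebody filling can satisfy, and build those relations into a 4-dimensional workspace.

### 7.1 Relations That Exclude Every Handlebody

Let $S$ be a sphere with three holes. Form $Z$ by gluing three solid tori to $S\times[0,1]$ along the annuli $\partial S\times[0,1]$. The annuli wind $5$, $2$ and $3$ times longitudinally on the respective tori, and once meridionally. Then $\partial Z$ has genus two, and $Z$ has a handle decomposition realizing
$$
\Gamma=\pi_1(Z)=\langle a,b,c\mid a^5b^2c^3\rangle .
$$

The gluing annuli are incompressible and boundary-incompressible on both sides, and the rest of the boundary of each piece is incompressible in it. The usual innermost-disc argument shows that $Z$ is irreducible with incompressible boundary. Hence $Z$ is aspherical and $\Gamma$ is freely indecomposable.

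The group $\Gamma$ is residually nilpotent by [20, Theorem 1.1]. That theorem applies to an amalgam of finitely generated free groups along $u=v$ when $uv^{-1}$ is not a proper power in the abelianization and one of $u,v$ is not a proper power. Here the amalgam is along $b^2c^3=a^{-5}$.

Choose a base point in $S\times\{0\}$. Join it to the corresponding point of $S\times\{1\}$ by three arcs in $\partial Z$, one following a longitude of each solid torus. The arcs give boundary loops
$$
\ell_1=a^{\pm1}b^{\pm1},\qquad \ell_2=a^{\pm1}c^{\pm1}.
$$
The element $a^5$ is also a boundary loop.

Let $C\subset Z$ be a collar of $\partial Z$ together with a $1$-handle along an arc $\tau$ representing $a^2$. Put $Y=\overline{Z\setminus C}$ and $\Sigma=\partial Y$, a surface of genus three. Since $a=a^5(a^2)^{-2}$, the map
$$
E=\pi_1(C)=\pi_1(\partial Z)*\langle\tau\rangle\longrightarrow\Gamma
$$
is onto. Choose normal generators $g_1,\dots,g_s$ of its kernel.

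**Claim 7.1.** *There is no handlebody $H$ with boundary $\Sigma$ such that all the $g_i$ are trivial in $\pi_1(C\cup H)$.*

*Proof.* Suppose $H$ exists, and put $Z'=C\cup H$. The surjection $E\to\pi_1(Z')$ factors through $\Gamma$. We have $H_1(\Gamma)=\mathbb Z^2$, while $b_1(Z')\ge2$ and $\chi(Z')=-1$ because $\partial Z'$ has genus two. So $\Gamma\to\pi_1(Z')$ is bijective on $H_1$, and $H_2(Z')=0$. By Stallings' theorem it is an isomorphism.

The Poincaré conjecture, proved by Perelman, now implies that $Z'$ is irreducible, hence aspherical. The identity of $\partial Z$ extends to a homotopy equivalence $Z'\to Z$ inducing the inverse isomorphism. Both manifolds are orientable and irreducible with incompressible boundary. By Waldhausen's theorem [21, Theorem 6.1], this map is homotopic, relative to the boundary, to a homeomorphism.

Attach to $\partial Z$ the handlebody $J$ whose meridians are the curves $\partial S\times\{0\}$. Its fundamental group has basis $\ell_1,\ell_2$. Up to orientations of the summands,
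$$
N=Z\cup J=L(5,1)\,\#\,L(2,1)\,\#\,L(3,1),\qquad \pi_1(N)=\langle a,b,c\mid a^5,b^2,c^3\rangle .
$$
The homeomorphism turns $(J\cup C)\cup H$ into a genus-three Heegaard splitting of $N$. A basis for its first handlebody maps to $(\ell_1,\ell_2,a^2)$. As $a$ is a power of $a^2$ in $\pi_1(N)$, this triple is Nielsen equivalent to $(a^2,b,c)$.

We compute its Nielsen class in a second way. By Haken's lemma [22], the splitting is a connected sum of three genus-one splittings. So another basis maps to elements $(a',b',c')$ of orders $5,2,3$, with $\pi_1(N)=\langle a'\rangle*\langle b'\rangle*\langle c'\rangle$. Each is conjugate to a power of the corresponding unprimed generator.

Let $\zeta=e^{2\pi i/5}$, and let $\theta$ be the character $(a,b,c)\mapsto(\zeta,1,1)$. Let $a''$ be the core opposite to $a'$ in its genus-one summand. The cell structure of the splitting gives Reidemeister torsion of modulus
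$$
|\theta(a')-1|\,|\theta(a'')-1|/6 .
$$
The standard splitting, whose two cores represent $a^{\pm1}$, gives $|\zeta-1|^2/6$. The two values agree. The nontrivial fifth roots of unity closest to $1$ are $\zeta^{\pm1}$, so $a'$ is conjugate to $a^{\pm1}$.

Every automorphism of this free product is a product of partial conjugations and one automorphism of each factor [23]. For $(a,b,c)\mapsto(a',b',c')$, the factor automorphisms are thus identities or inversions. All of these maps lift to automorphisms of the free group on $a,b,c$. Hence $(a',b',c')$ is Nielsen equivalent to $(a,b,c)$.

We finish with a Fox-derivative invariant in the manner of Lustig and Moriah [24]. Evaluate the Fox Jacobian of a triple at $(a,b,c)=(\zeta,-1,e^{2\pi i/3})$. The derivatives of $a^5,b^2,c^3$ vanish there, so the matrix depends only on the elements of $\pi_1(N)$. Nielsen moves preserve the modulus of its determinant. That modulus is $1$ for $(a,b,c)$ and $|1+\zeta|\ne1$ for $(a^2,b,c)$, a contradiction. ∎

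### 7.2 Construction of the Workspace

Put
$$
X=\partial(Z\times D^2),\qquad O=Y\times S^1,\qquad R=\overline{X\setminus O}=(C\times S^1)\cup(\partial Z\times D^2).
$$
Then $\pi_1(R)=E$ and $\partial R=\Sigma\times S^1$. The circle factor $z$ is null-homotopic in $R$.

Take the connected sum of $R$ with two copies of $S^1\times S^3$, adding free generators $x,y$. Choose $w_1,w_2\in E$ mapping to $a,bc\in\Gamma$, and define
$$
g=\prod_{i=1}^s y^ig_iy^{-i},\qquad (u_1,u_2,u_3,u_4)=(w_1y,\ w_2y,\ y,\ y),
$$
$$
r_j=u_j\,x^{e_{j,0}}\,g\,x^{e_{j,1}}\cdots g\,x^{e_{j,10}}\qquad(1\le j\le4).
$$
Choose the 44 exponents to have distinct nonzero absolute values, with $\sum_l e_{j,l}=0$ for $j\le3$ and $\sum_l e_{4,l}=1$. Perform surgery on four disjoint interior circles representing the $r_j$, and call the result $W$. This device is in the spirit of the Adian–Rabin construction.

**Claim 7.2.** *The manifold $W\cup O$ is diffeomorphic to $S^4$. If $W\cup O'$ is any simply connected closed manifold, then all the $g_i$ are trivial in $\pi_1(R\cup O')$.*

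*Proof.* The manifold $W\cup O$ bounds the 5-manifold obtained from $Z\times D^2$ by adding two $1$-handles and four $2$-handles. Before the $2$-handles are added, $g$ is null-homotopic in the boundary. Homotopic links in a 4-manifold are isotopic, so this 5-manifold is a thickening of the presentation
$$
\langle a,b,c,x,y\mid a^5b^2c^3,\ ay,\ bcy,\ y,\ yx\rangle .
$$
Eliminating $y,x,a,b,c$ in turn trivializes it by Andrews–Curtis moves. The thickening is therefore a 5-ball [25].

For the second statement, put $A=\pi_1(R\cup O')*\langle y\rangle$. Then
$$
\pi_1(W\cup O')=(A*\langle x\rangle)/\langle\!\langle r_1,\dots,r_4\rangle\!\rangle .
$$
Suppose some $g_i$ is nontrivial in $\pi_1(R\cup O')$. Then $g$ and all the $u_j$ are nontrivial in $A$, so each $r_j$ is cyclically reduced with 22 syllables. A full $x$-syllable determines its relator, orientation and position, so every piece has at most three syllables. The relators satisfy $C'(1/6)$ over the free product. Under this condition the factors embed in the quotient [26, §V.9], so the quotient is nontrivial. ∎

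### 7.3 Excluding Every Other Obstacle

The last step extracts a handlebody from a 4-dimensional filling. The idea goes back to Casson and Gordon [27], and the asphericity argument follows methods of Hillman [11].

**Claim 7.3.** *The workspace $W$ is obstructed.*

*Proof.* Suppose $W\cup O'$ is a homotopy sphere and $\pi_1(\Sigma\times S^1)\to\pi_1(O')$ is onto. Mayer–Vietoris gives
$$
H_1(\Sigma\times S^1)\cong H_1(W)\oplus H_1(O').
$$
The class of $z$ is primitive and vanishes in $H_1(W)$. So some homomorphism $\pi_1(O')\to\mathbb Z$ sends $z$ to $1$. Since $z$ is central,
$$
\pi_1(O')\cong Q\times\mathbb Z,\qquad Q=\pi_1(O')/\langle z\rangle,
$$
and $\pi_1(\Sigma)\to Q$ is onto.

We have $H_2(Y)\cong H^1(Z,C)=0$ and $\chi(Y)=-2$, so $b_1(Y)=3$. Comparing the two fillings of $W$ gives $b_1(O')=b_1(O)=4$ and $\chi(O')=\chi(O)=0$. In particular $b_1(Q)=3$.

By duality and surjectivity, $H^j(O';\mathcal B)=H_{4-j}(O',\partial O';\mathcal B)=0$ for $j\ge3$ and every local system $\mathcal B$. The chain complex of the universal cover of $O'$ is thus equivalent to a complex $P_2\to P_1\to P_0$ of finitely generated projective modules.

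The zeroth and first $L^2$-Betti numbers of $Q\times\mathbb Z$ vanish [28]. So the second $L^2$-Betti number of this complex equals $\chi(O')=0$, and $P_2\to P_1$ is injective. The complex is therefore a resolution, and $Q\times\mathbb Z$ has cohomological dimension at most two. Hence $Q$ has cohomological dimension at most one. By the Stallings–Swan theorem it is free, necessarily of rank three.

Every epimorphism from the genus-three surface group onto a free group of rank three is induced by a handlebody $H$ bounded by the surface [29]. Since $z$ is trivial in $\pi_1(R)$,
$$
\pi_1(R\cup O')=E*_{\pi_1(\Sigma)}Q=\pi_1(C\cup H),
$$
where the middle term is a pushout. All the $g_i$ vanish in this group by Claim 7.2, which contradicts Claim 7.1. ∎

Claims 7.3 and 5.2 complete the proof of Theorem 3.

## 8 Conclusions

For Euclidean models and large tuning parameter, the reach of the Koditschek–Rimon method is determined by one topological condition. When a workspace satisfies it, overlapping spheres give a polynomial model. When it does not, no larger catalog of obstacle shapes helps. Every 3-D workspace satisfies the condition, and in each higher dimension some workspaces fail it.

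Two questions remain. The first is whether a polyhedral 3-D workspace always has a model with polynomially many spheres and an efficiently computable coordinate change. The second is whether the existence of a model is decidable in dimension four.
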